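# A sharp stationarity condition for local solutions of relaxed pessimistic bilevel programs with a regular follower

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxation methods for pessimistic bilevel optimization enlarge the follower's complementarity set and minimize the resulting worst-case value function. Under suitable assumptions, stationary points of the relaxed problems converge to C-stationary points. We show that this fails for local optimal solutions, and we identify the condition that replaces it. We assume a convex follower that satisfies linear independence and the strong second-order sufficient condition at the limit, and regular upper-level constraints.

For the Scholtes, Steffensen–Ulbrich and Kanzow–Schwartz relaxations, limits of local solutions have multipliers whose biactive products have a nonnegative *sum*. The same holds for the Lin–Fukushima relaxation under an upper semicontinuity assumption. For each of the four schemes, this is sharp when the problem size is unrestricted. Every multiplier pair with a positive sum occurs for a linear leader and a strongly convex quadratic follower, once biactive constraints with multipliers of arbitrarily small norm are appended. For the first three schemes, the examples survive all small smooth perturbations that keep the follower convex. For the Scholtes scheme, C-stationarity already fails with two biactive constraints. In contrast, relaxing the single summed complementarity constraint does yield C-stationary limits.

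## 1 Introduction

This paper concerns the pessimistic bilevel program

$$\min_{x\in X}\ \max_{y\in S(x)}F(x,y),\qquad S(x):=\operatorname*{argmin}_{y\in\mathbb R^m}\{f(x,y)\mid g(x,y)\le0\},\tag{P}$$

where $X:=\{x\in\mathbb R^n\mid G(x)\le 0\}$ and $g$ has $q$ components. Our standing assumptions are that all functions are $C^2$, that $f(x,\cdot)$ and $g_i(x,\cdot)$ are convex for all $x$, and that the follower has a solution and a Slater point for each $x\in X$.

Write $\mathcal L:=\nabla_yf+\nabla_yg^\top u$ and $\Omega^0:=\{(s,u)\in\mathbb R^{2q}_+\mid s^\top u=0\}$. Given closed sets $\Omega^t\supset\Omega^0$, consider

$$\min_{x\in X}\ \psi^t(x):=\max_{(y,u)\in\mathcal D^t(x)}F(x,y),\qquad \mathcal D^t(x):=\{(y,u)\mid \mathcal L(x,y,u)=0,\ (-g(x,y),u)\in\Omega^t\}.\tag{P$_t$}$$

For $t=0$ this is the Karush–Kuhn–Tucker (KKT) reformulation of (P). We call the inner maximizers *worst-case responses*.

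Benchouk, Jolaoso, Nachi and Zemkoho [1] proposed to solve (P$_t$) for $t=t_k\downarrow0$ with the Scholtes set $\{s,u\ge0,\ s_iu_i\le t\text{ for all }i\}$. In [2] they extended the method to four other schemes. Their results cover three kinds of iterates:

- global solutions;
- local solutions whose radii of optimality stay away from zero;
- stationary points, defined through the multipliers of a *single* worst-case response.

In the last case the limit is C-stationary, and even M-stationary for the Kanzow–Schwartz scheme. However, a local solution of (P$_t$) is shown to be stationary only when the worst-case response mapping is inner semicontinuous. This leaves open the behaviour of arbitrary local solutions, which are the natural target of a descent method applied to $\psi^t$.

The optimistic theory suggests that nothing is lost. For mathematical programs with complementarity constraints (MPCCs), limits of local solutions of the Scholtes relaxation are C-stationary under MPCC-MFCQ [5] and M-stationary under MPCC-LICQ [9]. Our examples satisfy MPCC-LICQ and have a unique follower response, so their optimistic and pessimistic versions coincide. Yet their relaxations (P$_t$) have local solutions converging to points that are not C-stationary.

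Several ingredients of our analysis are known. Convex combinations of multipliers appear in the optimality conditions of [3]. A sign condition on the inner product of two multipliers is familiar from the optimal control of variational inequalities [4]. The relaxation of the summed complementarity constraint is studied for MPCCs in [7]. The closest negative result we know is that of Yang, Jiang and Yue [12], who show that a penalty iteration can converge to a point that is not Clarke stationary for the leader's value function. It concerns a different method. The recent papers [6, 10] use other reformulations of (P) and do not analyse local solutions of (P$_t$).

Under the regularity conditions of Section 2, our contributions are the following. Here $\theta$ is the set of biactive indices, and C-stationarity requires $\gamma_i\mu_i\ge0$ for each $i\in\theta$.

1. If complementarity is relaxed componentwise, limits of local solutions satisfy $\sum_{i\in\theta}\gamma_i\mu_i\ge0$ (Theorem 3.1).
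2. If the sum $s^\top u$ is relaxed instead, these limits are C-stationary (Theorem 3.2).
3. Our main result is that the first statement is sharp for each componentwise scheme. Over problems of all sizes, the multipliers that occur are dense in $\{\langle\gamma,\mu\rangle\ge0\}$ (Theorem 4.1 and Corollary 4.1).
4. For the Scholtes scheme we give two examples with $n=m=q=2$. In one, strict local solutions converge to a point that is not C-stationary. In the other, no relaxed problem has a stationary point in the sense of [1].

Section 2 collects the tools. Section 3 proves the convergence results and Section 4 the converse. The examples are in Section 5, and Section 6 concludes. Two technical proofs are deferred to the appendices.

## 2 Basic tools and preliminary analysis

We write $\|\cdot\|$ for the Euclidean and spectral norms, $|\cdot|$ for the componentwise absolute value, $\mathbf 1$ for a vector of ones, and $N_\Omega$ for the limiting normal cone.

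**Definition 2.1.** Let $\sigma_0,\sigma_1:\mathbb R\to\mathbb R$ be convex functions such that, for some $B>0$ and all $d$,

$$|d|-B\le\sigma_0(d)\le|d|\le\sigma_1(d)\le|d|+B.$$

Suppose also that $\sigma_0<\sigma_1$ at every minimizer of $\sigma_1$. Let $\tau=\tau(t)>0$ tend to $0$ as $t\downarrow0$. The associated *componentwise relaxation* is

$$\Omega^t:=\Big\{(s,u)\ \Big|\ \sigma_0\Big(\frac{s_i-u_i}\tau\Big)\le\frac{s_i+u_i}\tau\le\sigma_1\Big(\frac{s_i-u_i}\tau\Big),\ i=1,\dots,q\Big\}.$$

The *summed relaxation* is $\Omega^t:=\{(s,u)\in\mathbb R^{2q}_+\mid s^\top u\le t\}$.

Four of the five schemes in [2] are componentwise relaxations.

| Scheme | $\tau$ | $\sigma_0(d)$ | $\sigma_1(d)$ |
|---|---|---|---|
| Scholtes | $2\sqrt t$ | $\lvert d\rvert$ | $\sqrt{d^2+1}$ |
| Lin–Fukushima | $2t$ | $\sqrt{d^2+1}-1$ | $\sqrt{d^2+1}$ |
| Steffensen–Ulbrich | $t$ | $\lvert d\rvert$ | $\lvert d\rvert$, smoothed on $[-1,1]$ by a strictly convex arc |
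| Kanzow–Schwartz | $2t$ | $\lvert d\rvert$ | $\lvert d\rvert+1$ |

The fifth, due to Kadrani, Dussault and Benchakroun, does not contain $\Omega^0$ and is not treated here.

For $\lambda\in[0,1]$ put $\sigma_\lambda:=(1-\lambda)\sigma_0+\lambda\sigma_1$. These functions are convex and within bounded distance of $|\cdot|$. Hence they are 1-Lipschitz, and their subgradients tend to $\pm1$ as $d\to\pm\infty$.

Fix $\bar x\in X$ and a worst-case response $\bar z=(\bar y,\bar u)\in\mathcal D^0(\bar x)$. Unless stated otherwise, functions are evaluated at $(\bar x,\bar z)$. Put $A:=\nabla_yg$ and $H:=\nabla_y\mathcal L$, which is positive semidefinite, and let

$$\eta:=\{i\mid g_i<0\},\qquad\theta:=\{i\mid g_i=\bar u_i=0\},\qquad\nu:=\{i\mid\bar u_i>0\}.$$

**Definition 2.2.** Consider the system

$$\nabla_xF+\nabla G^\top\alpha+\nabla_x\mathcal L^\top\beta+\nabla_xg^\top\gamma=0,\qquad\alpha\ge0,\qquad\alpha^\top G=0,\tag{2.1}$$

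$$\nabla_yF+H\beta+A^\top\gamma=0,\qquad\mu=A\beta,\qquad\gamma_\eta=0,\qquad\mu_\nu=0.\tag{2.2}$$

As in [1, 3], $\bar x$ is *C-stationary* if the system has a solution with $\gamma_i\mu_i\ge0$ for all $i\in\theta$. We call $\bar x$ *ΣC-stationary* if it has a solution with $\sum_{i\in\theta}\gamma_i\mu_i\ge0$.

We use three assumptions.

- **(A1)** The constraints $G\le0$ satisfy the Mangasarian–Fromovitz constraint qualification (MFCQ) at $\bar x$.
- **(A2)** The rows $A_i$, $i\in\theta\cup\nu$, are linearly independent, and $H$ is positive definite on $\ker A_\nu$.
- **(A3)** If $t_k\downarrow0$, $x^k\to\bar x$ and $z^k\in\mathcal D^{t_k}(x^k)$, then $z^k\to\bar z$.

**Lemma 2.1.** *Under (A2), the conditions $H\beta+A^\top\gamma=0$, $\gamma_\eta=0$, $A_\nu\beta=0$ and $\gamma^\top A\beta\ge0$ imply $\beta=0$ and $\gamma=0$.*

*Proof.* We have $\beta^\top H\beta=-\gamma^\top A\beta\le0$ with $\beta\in\ker A_\nu$, so $\beta=0$. Linear independence then gives $\gamma=0$. ∎

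Assumption (A2) is equivalent to the pair of qualification conditions $(A_1^m)$, $(A_2^m)$ used in [1, Theorem 4.3]. Indeed, that pair says that the system in Lemma 2.1 has only the zero solution when its last inequality is replaced by the following: for each $i\in\theta$, either $\gamma_iA_i\beta=0$ or both factors are positive. Lemma 2.1 gives one implication. Testing with $\beta=0$ and with $\gamma=0$ gives the other.

Assumption (A3) is the upper semicontinuity hypothesis of [1, Proposition 4.1]. Among the named schemes, it has to be imposed only for that of Lin and Fukushima.

**Proposition 2.1.** *Under (A2), $\mathcal D^0(\bar x)=\{\bar z\}$. Moreover, (A3) holds for the summed relaxation and for every componentwise relaxation with $\sigma_0=|\cdot|$.*

The proof is in Appendix 7.1.

**Lemma 2.2.** *Take any relaxation from Definition 2.1. Let $t_k\downarrow0$, let $(s^k,u^k)\in\Omega^{t_k}$ converge to $(-g(\bar x,\bar y),\bar u)$, and let $(\gamma^k,\mu^k)\in N_{\Omega^{t_k}}(s^k,u^k)$. Then $\gamma^k_i\mu^k_i\ge0$ for all $i$. Moreover, $|\gamma_i^k|\le o(1)|\mu_i^k|$ for $i\in\eta$, and $|\mu_i^k|\le o(1)|\gamma_i^k|$ for $i\in\nu$.*

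*Proof.* We drop the index $k$. A componentwise relaxation is a product of planar sets. Each point of a factor lies on a curve $d\mapsto\frac\tau2(\sigma_\lambda(d)+d,\ \sigma_\lambda(d)-d)$ contained in that factor. A regular normal has a nonpositive inner product with both one-sided tangents of this curve. By the intermediate value theorem,

$$(1+\rho)\gamma_i=(1-\rho)\mu_i\quad\text{for some }\rho\in\operatorname{conv}\big(\partial\sigma_0(d)\cup\partial\sigma_1(d)\big)\subset[-1,1],$$

where $d=(s_i-u_i)/\tau$. This relation passes to limiting normals and gives $\gamma_i\mu_i\ge0$. For $i\in\eta$ we have $d\to+\infty$, so $\rho\to1$. For $i\in\nu$ we have $\rho\to-1$.

The constraints of the summed relaxation satisfy MFCQ: use the direction $-(s,u)+\epsilon(\mathbf 1,\mathbf 1)$ with small $\epsilon>0$. Hence

$$(\gamma,\mu)=\delta(u,s)-(\gamma',\mu'),\qquad\delta,\gamma',\mu'\ge0,\qquad\delta(s^\top u-t)=s^\top\gamma'=u^\top\mu'=0.\tag{2.3}$$

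It follows that $\gamma_i\mu_i\ge\delta^2s_iu_i$ and $s_i\gamma_i=u_i\mu_i$, which give the claims. ∎

We also need the following standard sensitivity result.

**Theorem 2.1** ([8, Theorems 6.14 and 10.13, Corollary 10.14]). *Let $v(x):=\max_z\{F(x,z)\mid\Phi(x,z)\in Q\}$, with $F,\Phi$ of class $C^1$ and $Q$ closed. Assume that the feasible sets are uniformly bounded near $\hat x$ and nonempty at $\hat x$. Assume also that, at each maximizer $z$ for $\hat x$, the only $\zeta\in N_Q(\Phi(\hat x,z))$ with $\nabla_z\Phi^\top\zeta=0$ is $\zeta=0$.*

*Then $v$ is Lipschitz near $\hat x$. Its Clarke subdifferential at $\hat x$ lies in the convex hull of the vectors $\nabla_xF-\nabla_x\Phi^\top\zeta$, where $z$ is a maximizer, $\zeta\in N_Q(\Phi(\hat x,z))$ and $\nabla_zF=\nabla_z\Phi^\top\zeta$.*

## 3 Limits of local optimal solutions

The next lemma shows that the limiting multipliers are averages of multipliers with the C-stationarity signs. The two kinds of relaxation differ in what survives the averaging.

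**Lemma 3.1.** *Take any relaxation from Definition 2.1 and assume (A1)–(A3). Let $t_k\downarrow0$, and let $x^k\to\bar x$ be local solutions of (P$_{t_k}$). Along a subsequence there exist, for $j=0,\dots,n$, worst-case responses $z^{k,j}=(y^{k,j},u^{k,j})$ at $x^k$ and convergent sequences $(\beta^{k,j},\gamma^{k,j},\mu^{k,j})\to(\beta^j,\gamma^j,\mu^j)$ such that:*

1. *$(\gamma^{k,j},\mu^{k,j})\in N_{\Omega^{t_k}}(s^{k,j},u^{k,j})$, where $s^{k,j}:=-g(x^k,y^{k,j})$;*
2. *each limit satisfies (2.2) and $\gamma^j_i\mu^j_i\ge0$ for all $i$;*
3. *some convex combination $(\beta,\gamma,\mu)$ of the limits satisfies (2.1)–(2.2) for a suitable $\alpha$.*

*Proof.* We apply Theorem 2.1 at $x^k$ with $\Phi=(\mathcal L,-g,u)$, $Q=\{0\}\times\Omega^{t_k}$ and $\zeta=(-\beta,\gamma,\mu)$. The feasible set contains $\mathcal D^0(x^k)\ne\emptyset$, and (A3) gives uniform boundedness for large $k$. The multiplier conditions at a worst-case response read

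$$\nabla_yF+\nabla_y\mathcal L\,\beta+\nabla_yg^\top\gamma=0,\qquad\mu=\nabla_yg\,\beta,\qquad(\gamma,\mu)\in N_{\Omega^{t_k}}(-g,u),\tag{3.1}$$

with all functions evaluated at $x^k$ and that response.

Suppose that, along a subsequence, (3.1) has solutions whose norms tend to infinity, or has nonzero solutions once $\nabla_yF$ is deleted. Normalize them and pass to the limit, using (A3) and Lemma 2.2. The result is a nonzero solution of the system in Lemma 2.1, which is impossible. So Theorem 2.1 applies for large $k$, and the solutions of (3.1) are uniformly bounded. By Lemma 2.2, their limits satisfy assertion 2.

Since $x^k$ is a local solution and MFCQ holds near $\bar x$, there is $\alpha^k\ge0$ with $G(x^k)^\top\alpha^k=0$ such that $-\nabla G(x^k)^\top\alpha^k$ is a Clarke subgradient of $\psi^{t_k}$ at $x^k$. By Theorem 2.1 and Carathéodory's theorem, it is a convex combination of $n+1$ vectors $\nabla_xF+\nabla_x\mathcal L^\top\beta+\nabla_xg^\top\gamma$ built from solutions of (3.1). These are bounded, so $(\alpha^k)$ is bounded by (A1). It remains to extract a subsequence along which all multipliers and weights converge. ∎

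**Theorem 3.1.** *Take a componentwise relaxation and assume (A1)–(A3). If $t_k\downarrow0$ and local solutions $x^k$ of (P$_{t_k}$) converge to $\bar x$, then $\bar x$ is ΣC-stationary. In particular, it is C-stationary if $\theta$ has at most one element.*

*Proof.* Every solution of (2.2) satisfies

$$\sum_{i\in\theta}\gamma_i\mu_i=\gamma^\top A\beta=-\beta^\top\nabla_yF-\beta^\top H\beta.$$

The right-hand side is concave in $\beta$. It is nonnegative at each $\beta^j$ from Lemma 3.1, and hence at their convex combination. ∎

**Theorem 3.2.** *Take the summed relaxation and assume (A1) and (A2). If $t_k\downarrow0$ and local solutions $x^k$ of (P$_{t_k}$) converge to $\bar x$, then $\bar x$ is C-stationary.*

*Proof.* By Proposition 2.1, Lemma 3.1 applies. Let $\delta^{k,j}$ be the scalar in (2.3) belonging to $(\gamma^{k,j},\mu^{k,j})$. We first show that

$$\delta^{k,j}\,\|z^{k,l}-z^{k,j}\|\to0\qquad\text{for all }j,l.\tag{3.2}$$

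Omit the superscripts $k,j$, and use a tilde for the superscripts $k,l$. Put $\Delta=(\Delta y,\Delta u):=\tilde z-z$ and $\Delta s:=\tilde s-s$. Suppose that $\delta\|\Delta\|\ge c>0$ along a subsequence, on which we may assume $\Delta/\|\Delta\|\to(v,w)\ne0$.

Both responses converge to $\bar z$, solve $\mathcal L=0$ at $x^k$, and give the same value of $F$. Therefore

$$\Delta s/\|\Delta\|\to-Av,\qquad Hv+A^\top w=0,\qquad v^\top\nabla_yF=0.$$

Since $\delta>0$, we have $s^\top u=t_k$. Thus $\delta^2t_k\le\gamma^\top\mu$ is bounded, so $\delta t_k\to0$ and $t_k=o(\|\Delta\|)$. The vectors $s_\nu,\tilde s_\nu,u_\eta,\tilde u_\eta$ are $O(t_k)$, so $A_\nu v=0$ and $w_\eta=0$.

By (2.3) and $\tilde s^\top\tilde u\le t_k=s^\top u$,

$$\gamma^\top\Delta s+\mu^\top\Delta u\le\delta(u^\top\Delta s+s^\top\Delta u)\le-\delta\,\Delta s^\top\Delta u.$$

After division by $\|\Delta\|$, the left-hand side tends to

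$$-(\gamma^j)^\top Av+(\beta^j)^\top A^\top w=-v^\top(A^\top\gamma^j+H\beta^j)=v^\top\nabla_yF=0.$$

Because $\delta\|\Delta\|\ge c$, we obtain $v^\top Hv=\lim\Delta s^\top\Delta u/\|\Delta\|^2\le0$. Now (A2) gives $v=0$ and then $w=0$. This contradiction proves (3.2).

Let $(\beta,\gamma,\mu)$ now be the convex combination from Lemma 3.1, and suppose $\gamma_i<0$. Then $\gamma_i^l<0$ for some $l$, so $s_i^{k,l}=0$ for large $k$ by (2.3). For every $j$, (3.2) gives

$$\mu_i^{k,j}\le\delta^{k,j}s_i^{k,j}=\delta^{k,j}\big(s_i^{k,j}-s_i^{k,l}\big)\to0.$$

Hence $\mu_i\le0$. Symmetrically, $\mu_i<0$ implies $\gamma_i\le0$. Thus $\gamma_i\mu_i\ge0$ for all $i$. ∎

## 4 Realizing prescribed multipliers

All our examples belong to one family. Let $C$ be a symmetric $n\times n$ matrix with $\|C\|<1$, and let $a,b\in\mathbb R^n$. The problem $\mathrm Q(C,a,b)$ has $m=q=n$, $X=\mathbb R^n$, $g(x,y)=-y$ and

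$$f(x,y)=\tfrac12y^\top(I+C)^{-1}(I-C)y-y^\top(I+C)^{-1}x,\qquad F=a^\top(y-\nabla_yf)+b^\top(y+\nabla_yf).$$

The leader's objective is linear, the follower is strongly convex, and (A1) and (A2) hold everywhere. The map $(x,y,u)\mapsto(\mathcal L,y,u)$ is a linear isomorphism, which gives MPCC-LICQ. At any point, (2.1)–(2.2) force

$$\beta=a-b,\qquad\gamma=b+a,\qquad\mu=b-a.\tag{4.1}$$

At $\bar x=0$ all indices are biactive, and (4.1) solves the system. If $\gamma_i\mu_i<0$ for some $i$, the problem has no C-stationary point at all.

Put $d:=y-u$ and $e:=y+u$, as in the modulus transformation for linear complementarity problems [11]. Then $\mathcal L=0$ becomes $d=Ce+x$. For a componentwise relaxation we obtain

$$\psi^t(x)=\tau\Psi(x/\tau),\qquad\Psi(x):=\max\{a^\top d+b^\top e\mid d=Ce+x,\ \sigma_0(d_i)\le e_i\le\sigma_1(d_i)\ \forall i\}.\tag{4.2}$$

The feasible points in (4.2) are the solutions of

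$$d=Ce+x,\qquad e_i=\sigma_{\lambda_i}(d_i)\quad(i=1,\dots,n),\tag{4.3}$$

as $\lambda$ ranges over $[0,1]^n$. For each $\lambda$, this is a fixed-point equation in $d$ with contraction constant $\|C\|$. Its solution is unique, continuous in $(x,\lambda)$, and of size $O(1+\|x\|)$. So $\Psi$ is continuous and (A3) holds at $\bar x=0$.

Call a nonempty compact set $K\subset\mathbb R^n$ a *trap* if $\min_K\Psi<\min_{\partial K}\Psi$. A minimizer $x^*$ of $\Psi$ over a trap is an interior point. Hence $\tau(t)x^*$ is a local solution of (P$_t$) for every $t>0$, and it tends to $0$ as $t\downarrow0$.

**Theorem 4.1.** *Fix a componentwise relaxation. Let $\gamma^*,\mu^*\in\mathbb R^{q_0}$ satisfy $\langle\gamma^*,\mu^*\rangle>0$, and let $\varepsilon_0>0$. Then there is a problem $\mathrm Q(C,a,b)$ that has a trap and whose unique multipliers at $\bar x=0$ are*

$$\gamma=(\gamma^*,\omega),\qquad\mu=(\mu^*,\omega),\qquad\text{with }\omega>0\text{ and }\|\omega\|<\varepsilon_0.$$

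*In particular, $\bar x$ is a limit of local solutions of (P$_t$) as $t\downarrow0$.*

The construction uses four groups of indices. A large group $1,\dots,N$ gives the inner maximizer control of one scalar in an interval. A single index $0$ makes the two ends of that interval tie. A group $U$ carries the prescribed multipliers, and the two ends push it into regions where its contributions to the gradient cancel. A last group $V$ removes the remaining flat directions.

*Proof.* **Step 1: the prescribed block.** Put $a^*:=(\gamma^*-\mu^*)/2$ and $b^*:=(\gamma^*+\mu^*)/2$. Then

$$\|b^*\|^2-\|a^*\|^2=\langle\gamma^*,\mu^*\rangle>0.$$

Hence there is a symmetric matrix $T$, a multiple of a reflection or of the identity, with $Tb^*=-a^*$ and $\|T\|<1$.

For $v\in\mathbb R^{q_0}$, let $E(v)$ be the unique solution of $E=|TE+v|$, and set

$$\chi(v):=\langle a^*,TE(v)+v\rangle+\langle b^*,E(v)\rangle.$$

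Both maps are Lipschitz. For a scalar $\bar w$, define

$$E_\pm:=(I\mp T)^{-1}(\bar w\mathbf 1\pm v).\tag{4.4}$$

Then $TE_\pm+v\pm\bar w\mathbf 1=\pm E_\pm$. Since $b^*\pm a^*=(I\mp T)b^*$, it follows that

$$E_\pm\ge0\quad\Longrightarrow\quad E(v\pm\bar w\mathbf 1)=E_\pm\ \text{ and }\ \chi(v\pm\bar w\mathbf 1)=\langle b^*,\bar w\mathbf 1\pm v\rangle.\tag{4.5}$$

Also, $(I-T)E_++(I+T)E_-=2\bar w\mathbf 1$ gives $E_\pm-\bar w\mathbf 1=\pm\frac12(I\pm T)(E_+-E_-)$. Hence

$$\|E_\pm-\bar w\mathbf 1\|\le\|E_+-E_-\|.\tag{4.6}$$

**Step 2: constants.** Let $p:=(\sigma_1+\sigma_0)/2$ and $w:=(\sigma_1-\sigma_0)/2$, so that $0\le w\le B$. For $\vartheta\in(0,1)$, the function

$$\phi:=w+\vartheta p=\vartheta\sigma_1+(1-\vartheta)w$$

is coercive. Denote its minimum by $\phi^*$. If $\phi(d)\le\phi^*+2\delta$, then

$$\sigma_1(d)\le\min\sigma_1+\big((1-\vartheta)B+2\delta\big)/\vartheta.$$

By Definition 2.1, $w$ is positive on the compact set of minimizers of $\sigma_1$. We can therefore fix $\vartheta$ close to $1$ and a small $\delta>0$ such that

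$$\phi(d)\le\phi^*+2\delta\quad\Longrightarrow\quad w(d)\ge4\delta.\tag{4.7}$$

Let $L$ be a Lipschitz constant of $\xi\mapsto\chi(v+\xi\mathbf 1)+\kappa\|z+E(v+\xi\mathbf 1)\|_1$ that is valid for all $v,z$ and all $\kappa\in[0,1]$. Since $\vartheta<1$, we can fix $W$ so large that $W_1:=W+\mathbf 1^\top b^*$ and $b_0:=\vartheta W_1$ satisfy

$$W_1\ge1,\qquad W>b_0+|\mathbf 1^\top a^*|+L.\tag{4.8}$$

Finally, let $\varepsilon\in(0,1)$ be small, let $\kappa:=\varepsilon^{3/2}$, and let $N\ge\varepsilon^{-10}$ be an integer. All constants implied by $O(\cdot)$ below are independent of $\varepsilon$ and $N$.

**Step 3: the problem.** Order the indices as $U$, $\{1,\dots,N\}$, $\{0\}$, $V$, where $U$ and $V$ have $q_0$ elements each. Up to symmetry, the nonzero blocks of $C$ are

$$C_{UU}=T,\qquad C_{0j}=\frac\varepsilon{\sqrt N},\qquad C_{Uj}=\frac{\varepsilon^2}{\sqrt N}\mathbf 1\quad(j=1,\dots,N),\qquad C_{VU}=\varepsilon I.$$

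Thus $\|C\|\le\|T\|+2\varepsilon+\varepsilon^2\sqrt{q_0}<1$ for small $\varepsilon$. Put

$$a:=(a^*,0),\qquad b:=(b^*,\omega),\qquad\omega:=\Big(\frac{\varepsilon^2b_0}{\sqrt N}\mathbf 1,\ \varepsilon W,\ \sqrt\varepsilon\,\mathbf 1\Big).$$

Then $\omega>0$ and $\|\omega\|=O(\sqrt\varepsilon)$. By (4.1), the multipliers are as required for small $\varepsilon$. It remains to find a trap.

From now on we write the leader's vector as

$$\big(\varepsilon^2\sqrt N\,x_U,\ x_1,\dots,x_N,\ \varepsilon\sqrt N\,x_0,\ \varepsilon^3\sqrt N\,x_V\big),$$

and we rescale $d$ and $e$ in the same way. With $\bar e:=\frac1N\sum_{j=1}^Ne_j$, the equation $d=Ce+x$ becomes

$$\begin{aligned}d_j&=x_j+\varepsilon^2e_0+\varepsilon^4\mathbf 1^\top e_U\quad(j=1,\dots,N),&\qquad d_0&=x_0+\bar e,\\ d_U&=x_U+\bar e\mathbf 1+Te_U+\varepsilon^2e_V,&d_V&=x_V+e_U.\end{aligned}\tag{4.9}$$

The indices $j=1,\dots,N$ keep the constraints $\sigma_0(d_j)\le e_j\le\sigma_1(d_j)$. For all other indices, feasibility implies

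$$\big|e_i-|d_i|\big|\le\frac B{\varepsilon^3\sqrt N}\le B\varepsilon^2.\tag{4.10}$$

The objective equals $\varepsilon^2\sqrt N$ times

$$b_0\bar e+We_0+\langle a^*,d_U\rangle+\langle b^*,e_U\rangle+\kappa\mathbf 1^\top e_V.\tag{4.11}$$

**Step 4: a simplified objective.** Let $\bar p,\bar w,\bar\phi$ be the averages of $p(x_j),w(x_j),\phi(x_j)$ over $j=1,\dots,N$. Define

$$\Gamma(x,\xi):=b_0\xi+W|x_0+\xi|+\chi(x_U+\xi\mathbf 1)+\kappa\|x_V+E(x_U+\xi\mathbf 1)\|_1.$$

By (4.8), this decreases in $\xi$ for $\xi\le-x_0$ and increases afterwards. Hence

$$\Gamma^*(x):=\max_{|\xi-\bar p|\le\bar w}\Gamma(x,\xi)=\max_\pm\Gamma(x,\bar p\pm\bar w).$$

Put $h:=x_0+\bar p$ and $v:=x_U+\bar p\mathbf 1$, and define $E_\pm$ by (4.4). Set

$$R_\pm:=\|x_V+E_\pm\|_1,\qquad Z:=b_0\bar w+Wh+\langle b^*,v\rangle,$$

$$D(x):=W_1(\bar\phi-\phi^*)+\max\{Z+\kappa R_+,\ -Z+\kappa R_-\},\qquad K:=\{x\mid D(x)\le\kappa\delta\}.$$

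The maximum in $D$ is at least $|Z|$ and at least $\kappa(R_++R_-)/2$. On $K$ we therefore have

$$\bar\phi\le\phi^*+\delta,\qquad R_++R_-\le2\delta,\qquad|Z|\le\delta.\tag{4.12}$$

By the first inequality, at least half of the $x_j$ satisfy $\phi(x_j)\le\phi^*+2\delta$. So $\bar w\ge2\delta$ by (4.7). The second inequality gives $\|E_+-E_-\|\le2\delta$, and then (4.6) gives $E_\pm\ge0$.

We have $0\le\bar w\le B$ and $\bar\phi=\bar w+\vartheta\bar p$. Together with (4.4), (4.6) and (4.12), this shows in turn that $\bar p$, $E_\pm$, $v$, $x_V$ and $h$ are $O(1)$ on $K$. Hence so are $x_0$ and $x_U$. Coercivity of $\phi$ bounds $x_1,\dots,x_N$ for fixed $N$. As $D$ is continuous, $K$ is compact and $D=\kappa\delta$ on $\partial K$.

For $x\in K$, (4.5) and the inequality $|h\pm\bar w|\ge\bar w\pm h$ give

$$\Gamma(x,\bar p\pm\bar w)\ge b_0\bar p+W_1\bar w\pm Z+\kappa R_\pm=W_1\bar\phi\pm Z+\kappa R_\pm.$$

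Thus $\Gamma^*\ge W_1\phi^*+D$ on $K$, with equality when $|h|\le\bar w$.

Define a point $x^\circ$ by taking all $x_j$ equal to a minimizer of $\phi$ and setting

$$v=-\bar wT\mathbf 1,\qquad x_V=-\bar w\mathbf 1,\qquad h=-(b_0+\mathbf 1^\top a^*)\bar w/W.$$

Then $E_\pm=\bar w\mathbf 1$ and $R_\pm=Z=0$, so $D(x^\circ)=0$. Moreover, $|h|\le\bar w$ by (4.8). We have shown that

$$x^\circ\in K,\qquad\Gamma^*(x^\circ)=W_1\phi^*,\qquad\Gamma^*\ge W_1\phi^*+\delta\varepsilon^{3/2}\ \text{ on }\partial K.\tag{4.13}$$

**Step 5: comparison with $\Psi$.** Let $x\in K$, let $(d,e)$ be feasible, and put $r:=1+|e_0|+\|e_U\|+\|e_V\|$. By (4.9), $d_j-x_j=O(\varepsilon^2r)$ for $j=1,\dots,N$. Since $\sigma_0$ and $\sigma_1$ are 1-Lipschitz, $\bar e=\xi+O(\varepsilon^2r)$ for some $\xi$ with $|\xi-\bar p|\le\bar w$. From (4.9), (4.10) and $\|T\|<1$ we then obtain

$$\begin{aligned}e_0&=|x_0+\xi|+O(\varepsilon^2r),\\ e_U&=E(x_U+\xi\mathbf 1)+O(\varepsilon^2r),\\ e_V&=|x_V+E(x_U+\xi\mathbf 1)|+O(\varepsilon^2r).\end{aligned}$$

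The leading terms are $O(1)$ by Step 4. So $r=O(1)+O(\varepsilon^2r)$, and hence $r=O(1)$ for small $\varepsilon$. It follows that (4.11) equals $\Gamma(x,\xi)+O(\varepsilon^2)$.

The solutions of (4.3) with $\lambda=\mathbf 1$ and $\lambda=0$ are feasible. For them we may take $\xi=\bar p+\bar w$ and $\xi=\bar p-\bar w$, respectively. Therefore

$$\frac\Psi{\varepsilon^2\sqrt N}=\Gamma^*+O(\varepsilon^2)\qquad\text{uniformly on }K.$$

Since $\varepsilon^2=o(\varepsilon^{3/2})$, (4.13) shows that $K$ is a trap for small $\varepsilon$. ∎

For instance, the prescribed multipliers may all be negative, or all but one of the prescribed products $\gamma_i^*\mu_i^*$ may be negative. This applies even to the Kanzow–Schwartz scheme.

**Corollary 4.1.** *Fix a componentwise relaxation. Consider all problems (P), of any size, and all limits $\bar x$ as in Theorem 3.1 at which (2.1)–(2.2) determine $(\gamma_\theta,\mu_\theta)$ uniquely. Regard these pairs, padded with zeros, as elements of $\ell^2\times\ell^2$. The closure of the resulting set is*

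$$\{(\gamma,\mu)\in\ell^2\times\ell^2\mid\langle\gamma,\mu\rangle\ge0\}.$$

*Proof.* Theorem 3.1 gives one inclusion. Finitely supported pairs with a positive inner product are dense in the displayed set, and Theorem 4.1 approximates each of them. ∎

For the schemes with $\sigma_0=|\cdot|$, a genericity assumption does not remove these examples.

**Proposition 4.1.** *Let $\sigma_0=|\cdot|$, and let $\mathrm Q(C,a,b)$ have a trap. Consider a problem with $X=\mathbb R^n$ that satisfies the standing assumptions and whose data $F,f,g$ are within $\delta$ of those of $\mathrm Q(C,a,b)$ in the $C^2$ norm on the unit ball. If $\delta$ is small enough, this problem has a point $\tilde x$ such that:*

1. *(A1)–(A3) hold at $\tilde x$, and all indices are biactive;*
2. *the multipliers at $\tilde x$ are unique and within $O(\delta)$ of (4.1);*
3. *$\tilde x$ is a limit of local solutions of its relaxations as $t\downarrow0$.*

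The proof is in Appendix 7.2.

## 5 Two examples in the plane

In this section we use the Scholtes relaxation and $C=\begin{pmatrix}0&1/2\\1/2&0\end{pmatrix}$. After the change of variables $x'=(I+C)^{-1}x$, the follower solves

$$\min_{y\ge0}\ \tfrac16(5y_1^2-8y_1y_2+5y_2^2)-y^\top x'.$$

The first example shows that the bound of one biactive index in Theorem 3.1 is exact.

**Example 5.1.** Let $a=(1/20,0)$ and $b=(0,1)$. By (4.1), $\gamma_1\mu_1=-1/400$, so there is no C-stationary point. We show that $\Psi$ nevertheless has a strict local minimizer.

Since $d_1=x_1+e_2/2$, the inner objective in (4.2) is $x_1/20+\frac{41}{40}e_2$. So the inner problem maximizes $e_2$. Let $p$ and $w$ be as in Step 2 above. Maximizing $\sigma_1(x_2+e_1/2)$ over $e_1\in[\sigma_0(d_1),\sigma_1(d_1)]$ shows that every feasible point satisfies

$$e_2\le J(e_2):=\sqrt{1+\big(|x_2+p(d_1)/2|+w(d_1)/2\big)^2},\qquad d_1=x_1+e_2/2.$$

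The function $J$ is the larger of $\sigma_1(x_2+\sigma_0(d_1)/2)$ and $\sigma_1(x_2+\sigma_1(d_1)/2)$, so it is $\frac14$-Lipschitz. Its fixed point $e^*$ is attained by a feasible point and is therefore the largest feasible value of $e_2$.

Put $\xi:=x_1+e^*/2$ and $h:=x_2+p(\xi)/2$. The map $x\mapsto(\xi,h)$ is a homeomorphism of $\mathbb R^2$, because $e^*$, $x_1$ and $x_2$ are recovered explicitly and continuously from any $(\xi,h)$. In these coordinates,

$$\Psi=\frac\xi{20}+\sqrt{1+\big(|h|+w(\xi)/2\big)^2}.$$

This is strictly increasing in $|h|$. For $\xi\ge0$, the function $w(\xi)=(\sqrt{\xi^2+1}-\xi)/2$ is positive and strictly convex. Hence $\sqrt{1+w^2/4}$ is strictly convex there, and its derivative increases from $-1/(4\sqrt{17})<-1/20$ to $0$. So $\Psi$ has a strict local minimizer $x^*$ with $h=0$ and $\xi>0$.

For every $t>0$, the point $2\sqrt t\,x^*$ is thus a strict local solution of (P$_t$). Its limit $0$ is not C-stationary. A small closed ball around $x^*$ is a trap, so Proposition 4.1 applies.

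At $x^*$ there are exactly two worst-case responses, with $e_1=\sigma_0(\xi)$ and $e_1=\sigma_1(\xi)$. Only the first choice is optimal for $h<0$, and only the second for $h>0$. So, for every $t>0$, the worst-case response mapping is inner semicontinuous at neither of the responses at $2\sqrt t\,x^*$. On the other hand, $\mathcal D^0$ is single-valued and continuous, and $\mathcal D^t(x)$ shrinks to $\mathcal D^0(x)$. The hypotheses of [1, Theorem 3.4(iii)] therefore hold at $0$, while its conclusion, inner semicontinuity on a fixed neighbourhood for all small $t$, fails. ∎

The second example shows that one cannot avoid the difficulty by restricting the method to stationary points.

**Example 5.2.** Let $a=0$ and $b=(1/10,1)$. Then $\psi^0=|d_1|/10+|d_2|$ is coercive and has the unique global minimizer $0$. Every (P$_t$) has a global solution, since $\psi^t\ge\psi^0$ is continuous.

A stationary point of (P$_t$) in the sense of [1] requires a single worst-case response with multipliers that satisfy (3.1) and (2.1) there. As in (4.1), this forces $(b,b)\in N_{\Omega^t}(y,u)$. Since $b>0$, we get $y_iu_i=t$ and $y_i=u_i$ for both indices. The only candidate is therefore

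$$d=0,\qquad e=\tau(1,1),\qquad x=-\tau(\tfrac12,\tfrac12),\qquad F=1.1\,\tau.$$

At this $x$, the point $e=\tau(\frac1{20},\frac{11}{10})$, $d=\tau(\frac1{20},-\frac{19}{40})$ is also feasible, because $(\frac{11}{10})^2\le1+(\frac{19}{40})^2$. It has $F=1.105\,\tau$, so the candidate is not a worst-case response. Hence (P$_t$) has no stationary point in the sense of [1] for any $t>0$. ∎

## 6 Conclusion and open questions

Under (A1)–(A3), relaxing each complementarity product gives limits of local solutions with a sign condition on the sum of the multiplier products. Relaxing the sum gives a sign condition on each multiplier product. By Corollary 4.1, the first conclusion cannot be replaced by any stronger closed condition on the biactive multipliers that holds for problems of all sizes.

The construction in Theorem 4.1 uses many auxiliary constraints. We have not determined which multipliers occur for a fixed number, at least two, of biactive indices. We have also not determined the smallest counterexamples for schemes other than that of Scholtes, or whether Theorem 3.2 can be strengthened under MPCC-LICQ.

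## 7 Appendices

### 7.1 Proof of Proposition 2.1

Assumption (A2) implies the second-order sufficient condition at $\bar y$. By convexity, $S(\bar x)=\{\bar y\}$, and linear independence makes $\bar u$ unique.

Let $t_k\downarrow0$, $x^k\to\bar x$ and $(y^k,u^k)\in\mathcal D^{t_k}(x^k)$, and put $s^k:=-g(x^k,y^k)$. For the relaxations in question, $s^k,u^k\ge0$ and $\min(s_i^k,u_i^k)\le\epsilon_k$ for some $\epsilon_k\to0$. Let $I_k:=\{i\mid u_i^k\le\epsilon_k\}$. Then $y^k$ is a KKT point, and hence a solution, of the convex program

$$\min_y\ f(x^k,y)+\sum_{i\in I_k}u_i^kg_i(x^k,y)\quad\text{s.t.}\quad g_i(x^k,y)\le0\ \ (i\in I_k),\quad g_i(x^k,y)\le-s_i^k\ \ (i\notin I_k).$$

On the segment from $\bar y$ to a Slater point for $\bar x$, we can choose points $\hat y^k\to\bar y$ with $g(x^k,\hat y^k)\le-\epsilon_k\mathbf 1$ for large $k$. They are feasible for this program.

Suppose that $\|y^k-\bar y\|\ge2c>0$ along a subsequence. The point of the segment $[\hat y^k,y^k]$ at distance $c$ from $\hat y^k$ is feasible, and its objective value is at most that of $\hat y^k$. Any cluster point of these points belongs to $S(\bar x)$ and lies at distance $c$ from $\bar y$, which is impossible.

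So $y^k\to\bar y$, and consequently $u^k_\eta\to0$. The equation $\mathcal L(x^k,y^k,u^k)=0$ and linear independence now give $u^k\to\bar u$. ∎

### 7.2 Proof of Proposition 4.1

Consider the map $(x,y,u)\mapsto(\mathcal L,d,e)$, where $d=-g-u$ and $e=-g+u$. For $\mathrm Q(C,a,b)$ it is a linear isomorphism. For the perturbed problem it differs from that isomorphism by $O(\delta)$ in the $C^1$ norm on the unit ball.

By the inverse function theorem, the solutions of $\mathcal L=0$ near the origin are parametrized by $(d,e)$ in a ball whose radius is independent of $\delta$. Let $(\tilde x,\tilde y,0)$ correspond to $d=e=0$. In this chart,

$$x=\tilde x+d-Ce+\rho_1(d,e),\qquad F=F(\tilde x,\tilde y)+a^\top d+b^\top e+\rho_2(d,e),$$

where $\rho_1$ and $\rho_2$ vanish at $0$ and have Lipschitz constants $O(\delta)$.

All indices are biactive at $\tilde x$. Assumption (A1) is vacuous, (A2) persists for small $\delta$, and (A3) follows from Proposition 2.1. Equations (2.1)–(2.2) form a square linear system in $(\beta,\gamma)$ within $O(\delta)$ of a nonsingular one. This proves assertions 1 and 2.

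Let $K$ be the trap and let $\xi\in K$. By (A3), the whole set $\mathcal D^t(\tilde x+\tau\xi)$ lies in the chart for small $t$, uniformly in $\xi$. After division by $\tau$, its points are the solutions of

$$d=Ce+\xi-\tau^{-1}\rho_1(\tau d,\tau e),\qquad e_i=\sigma_{\lambda_i}(d_i),\qquad\lambda\in[0,1]^n.$$

As a function of $d$, the right-hand side of the first equation has Lipschitz constant $\|C\|+O(\delta)<1$ and is uniformly bounded at $d=0$. For small $t$ it is therefore a contraction of a fixed ball that contains all solutions. For each $\lambda$, the solution is unique, continuous in $(\xi,\lambda)$, and within $O(\delta)$ of the solution of (4.3) with $x=\xi$.

Consequently, the perturbed value function is continuous on $\tilde x+\tau K$, and

$$\frac{\psi^t(\tilde x+\tau\xi)-F(\tilde x,\tilde y)}\tau=\Psi(\xi)+O(\delta)$$

uniformly in $\xi\in K$ and small $t$. For small $\delta$, its minimum over $\tilde x+\tau K$ is attained in the interior. These minimizers are local solutions of (P$_t$), and they converge to $\tilde x$. ∎
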